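# Trading Extra Oracle Calls for Last-Iterate Guarantees in Stochastic Monotone Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study anytime algorithms for monotone variational inequalities with a mean-square Lipschitz stochastic oracle. In each round the algorithm plays a point and receives one sample there. Kim and Alacaoglu proved the last-iterate rate $O(t^{-1/4})$ with this feedback, and $O(t^{-1/2})$ when every round contains a second call with the same seed. We determine how the best rate depends on the number of additional calls. With $O(t^\gamma)$ extra calls in $t$ rounds, $\gamma\in[0,1]$, the optimal dimension-free rate for the root-mean-square residual is $t^{-\max\{1/3,(1+\gamma)/4\}}$. In the same setting, the rate $O(t^{-1/2})$ requires $\Omega(t)$ extra calls, and any linear budget suffices. The lower bounds use bilinear games with Gaussian coefficient noise. They hold for all randomized algorithms, even if the extra calls use arbitrary points and arbitrary past seeds. The matching algorithm is a Halpern method with a moving anchor and a randomized update schedule. It allows unbounded feasible sets and unbounded variance.

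## 1 Introduction

We consider the monotone inclusion

$$0\in G(z^\star)+\partial r(z^\star),\tag{1.1}$$

for a monotone Lipschitz operator $G:\mathbb R^d\to\mathbb R^d$ and a proper, closed, convex function $r$. It covers variational inequalities (VIs), convex-concave min-max problems and monotone games. The operator is accessed through unbiased samples $\widetilde G(z,\xi)$.

Kim and Alacaoglu [KA26] treat two forms of access. In a repeated game, the only feedback in round $t$ is $\widetilde G(z_t,\xi_t)$, where $z_t$ is the point played. In optimization, the seed $\xi_t$ can also be evaluated at a second point, which permits variance reduction. Their anytime last-iterate rates are $O(t^{-1/4})$ in the first case and $O(t^{-1/2})$ in the second.

The second result uses both a more regular oracle and a second call in every round. Is the regularity alone enough? If not, how many second calls are needed? The answer matters when feedback from play is free, but evaluating a point that was not played requires a simulation or an experiment.

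**Optimality measures.** We measure the played point by $\sqrt{\mathbb E\,\mathsf{Res}(z_t)^2}$, where

$$\mathsf{Res}(z)=\min_{s\in\partial r(z)}\|G(z)+s\|$$

is the tangent residual. It dominates the gradient mapping norm, and both equal $\|G(z)\|$ when $r=0$. Our upper bounds concern $\mathsf{Res}$ and our lower bounds have $r=0$, so the results hold for both measures. Section 2.1 treats the gap function.

| Result | Extra calls in $t$ rounds | Rate and measure | Oracle |
|---|---|---|---|
| [KA26, Algorithm 1] | $0$ | $O(t^{-1/4})$, gradient mapping | Blum–Gladyshev variance |
| [KA26, Algorithm 2] | $t$ | $O(t^{-1/2})$, residual | mean-square Lipschitz |
| [LK26, VRAF] | $t$ | $O(t^{-1/2})$, residual | mean-square Lipschitz, bounded variance |
| **Section 2** | $O(t^\gamma)$ | $o(t^{-\chi(\gamma)})$ is impossible | mean-square Lipschitz, Gaussian |
| **Section 2** | $o(t)$ | $O(t^{-1/2})$ is impossible | mean-square Lipschitz, Gaussian |
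| **Section 3** | $O(t^\gamma)$ | $O(t^{-\chi(\gamma)})$, residual | mean-square Lipschitz |

*Table 1: Dimension-free anytime rates, with $\chi(\gamma)=\max\{\frac13,\frac{1+\gamma}4\}$. The last three rows are in root mean square.*

**Related works.** Sohrabi et al. [SYL+26] obtained the anytime rate $O(t^{-1/4})$ without constraints, and [KA26] extended it to (1.1). Lee and Kim [LK26] also proved the two-call rate $O(t^{-1/2})$. If only a final output has to be accurate, $\widetilde O(\varepsilon^{-2})$ independent samples suffice [CL24, Ala26, JLZ26]. These guarantees do not cover the points at which the samples are taken. With $t^\gamma$ extra calls, one can either ignore them or run one of the fast methods on them alone. This gives the exponent $\max\{1/4,\gamma/2\}$, which is below $\chi(\gamma)$ for every $\gamma<1$.

The oracle lower bounds of [FSS+19, LK26] concern a final output, and exceed $t^{-1/2}$ by at most a logarithmic factor. Those of [TCS26] concern one specific iteration. Closest in spirit is the work of Fiegel et al. [FMK+25], who showed that staying near equilibrium slows learning in matrix games with bandit feedback. Their argument relies on the opponent's action being hidden. Here the algorithm sees a sample of the whole operator and may replay seeds. We know of no earlier lower bound for (1.1) in terms of a budget of extra calls.

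**Context and Contributions.** Under Assumptions 1.1 and 1.2, in root mean square and uniformly over the dimension, we prove the following.

1. With a budget $m=t^\gamma$, the optimal rate is $\min\{t^{-1/3},(tm)^{-1/4}\}$. Up to $t^{1/3}$ extra calls do not improve the exponent. Beyond that threshold, rounds and extra calls enter through their product.
2. The rate $O(t^{-1/2})$ needs linearly many extra calls. Hence the number of second calls in [KA26, LK26] can be reduced only by a constant factor.
3. With one extra call every $b$ rounds and $\sigma=\Lambda D$ (see Section 1.1), the best coefficient of $\sigma t^{-1/2}$ is of order $b^{1/4}$, up to a factor $\log^{1/4}(2b)$.

### 1.1 Assumptions

**Assumption 1.1.** $G$ is monotone and $r$ is proper, closed and convex. A point $z_0\in\operatorname{dom}r$ is given, and (1.1) has a solution with $\|z_0-z^\star\|\le D$.

**Assumption 1.2.** Seeds are i.i.d., and for all $z,z'$,

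$$\mathbb E\,\widetilde G(z,\xi)=G(z),\qquad \mathbb E\|\widetilde G(z,\xi)-\widetilde G(z',\xi)\|^2\le\Lambda^2\|z-z'\|^2,\qquad \mathbb E\|\widetilde G(z_0,\xi)-G(z_0)\|^2\le\sigma^2 .$$

This is the setting of the variance-reduced method of [KA26]. We write $\mathcal P(\Lambda,\sigma,D)$ for the class of such instances in all dimensions. In this class $G$ is $\Lambda$-Lipschitz, and the Blum–Gladyshev condition holds:

$$\mathbb E\|\widetilde G(z,\xi)-G(z)\|^2\le2\sigma^2+2\Lambda^2\|z-z_0\|^2.\tag{1.2}$$

**Protocol.** In round $t=0,1,\dots$, the algorithm plays $z_t\in\operatorname{dom}r$ and receives $\widetilde G(z_t,\xi_t)$ for a fresh seed. This is the *regular call*. It may then make finitely many *extra calls*, each at any point of $\operatorname{dom}r$, with a fresh seed or any earlier one. The algorithm may be adaptive and randomized. It sees the answers, but not the seeds themselves. It has *budget* $m(\cdot)$ if, on every instance and for every $T$, the expected number of extra calls in rounds $0,\dots,T-1$ is at most $m(T)$.

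**Notation.** The letters $c,C$ denote positive absolute constants that may change between lines. We write $\Pi_{\mathcal X}$ for the orthogonal projection onto a subspace $\mathcal X$, and set $1/0=\infty$.

## 2 A Lower Bound for Algorithms with Extra Calls

Fix $\Lambda,\sigma,D>0$ and an algorithm. Let $\nu=\min\{\sigma,\Lambda D\}$, and define the normalized worst-case error

$$\varepsilon_t=\min\Big\{1,\ \nu^{-1}\sup\sqrt{\mathbb E\|G(z_t)\|^2}\Big\}.$$

The supremum is over the unconstrained bilinear games with Gaussian coefficient noise in $\mathcal P(\Lambda,\sigma,D)$. Our main result shows that small errors in the past limit the accuracy at round $T$, unless many extra calls were made. It is proved in Appendix A.

**Theorem 2.1.** *Every algorithm with budget $m(\cdot)$ satisfies the following.*

*(i) For every $T\ge1$, with $V_T=1+\sum_{t<T}\varepsilon_t^2$,*

$$\varepsilon_T\ge2^{-18}\min\left\{\frac1{V_T},\ \frac1{\sqrt{m(T)V_T}}\right\}\qquad\text{and}\qquad \varepsilon_T\ge\frac{2^{-11}}{\sqrt{T+m(T)}}.$$

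*(ii) If $\kappa\ge1$ and $\varepsilon_t\le\kappa/\sqrt{t+1}$ for all $t$, then for all sufficiently large $T$,*

$$m(T)\ge\frac{c\,T}{\kappa^4\log(2\kappa)}.$$

**Corollary 2.2.** *If $m(t)=O(t^\gamma)$ with $\gamma\in[0,1]$, then $\limsup_{t}t^{\chi(\gamma)}\varepsilon_t>0$. If $\liminf_t m(t)/t=0$, then $\limsup_t\sqrt t\,\varepsilon_t=\infty$.*

The hard instance depends on $T$. Its dimension is $2^{O(V_T)}\log(1+T+m(T))$ in part (i), and $O_\kappa(\log T)$ in part (ii).

The proof hides a chain of length $N$ in a game with Lipschitz constant of order $\ell$. The residual is at least of order $\ell/N$ until the algorithm has located the end of the chain. A regular call with residual $\varepsilon$ advances it by about $\varepsilon^2$ links, and an extra call by at most about $\ell^2$ links. Informally, accuracy $\varepsilon$ therefore requires

$$T\varepsilon^2+m\ell^2\gtrsim\ell/\varepsilon\qquad\text{for every }\varepsilon\lesssim\ell\lesssim1 .$$

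Optimizing over $\ell$ gives the two regimes.

### 2.1 Application for Learning in Games

Let $r$ be the indicator of a compact convex set $Z$, and let $\operatorname{gap}(z)=\max_{u\in Z}\langle G(z),z-u\rangle$.

**Corollary 2.3.** *Consider the instances in $\mathcal P(2,2,1)$ for which $z_0=0$ and $Z$ is a product of two centered balls of radius $2$. Theorem 2.1 and Corollary 2.2 hold for this class with $\operatorname{gap}(z_t)$ in place of $\|G(z_t)\|$, even if the variance is at most $10$ on $Z$.*

Conversely, $\operatorname{gap}(z)\le\operatorname{diam}(Z)\,\mathsf{Res}(z)$. So Section 3 shows that $\chi(\gamma)$ is also the optimal exponent for the root-mean-square gap on this class.

### 2.2 The Hard Instance and Noisy Matrix-Vector Products

Replacing $\widetilde G(z,\xi)$ by $\frac\nu2\widetilde G(\Lambda z/\nu,\xi)$ maps unconstrained instances with $z_0=0$ from $\mathcal P(2,2,1)$ into $\mathcal P(\Lambda,\sigma,D)$. We therefore assume $\Lambda=\sigma=\nu=2$ and $D=1$.

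Let $N\ge4$, $n\ge2N$ and $\ell\in(0,1/2]$. Draw a uniformly random orthonormal family $u_1,\dots,u_N\in\mathbb R^n$, and set

$$Q=\sum_{j=1}^{N-1}u_{j+1}u_j^\top,\qquad A=\ell(I-Q),\qquad x^\star=\frac1{\sqrt N}\sum_{j=1}^Nu_j,\qquad M=\begin{pmatrix}0&0\\-Ax^\star&A\end{pmatrix}.$$

Then $\|x^\star\|=1$, $Ax^\star=\ell u_1/\sqrt N$, $\|A\|\le2\ell$ and $\|M\|^2\le5\ell^2$. Difference chains of this kind are standard in deterministic lower bounds [OX21, PR22].

A seed is a matrix $W\in\mathbb R^{(n+1)\times(n+1)}$ with i.i.d. $\mathcal N(0,1/n)$ entries. For $z=(x,y)$, write $\hat x=(1,x)$ and $\hat y=(1,y)$, and define

$$f_W(x,y)=\hat y^\top(M+W)\hat x,\qquad \widetilde G(z,W)=(\nabla_xf_W,-\nabla_yf_W).$$

Every sample is itself a bilinear game. The mean operator is $G(z)=(A^\top y,\,-A(x-x^\star))$, with solution $z^\star=(x^\star,0)$. We have

$$\mathbb E\|\widetilde G(z,W)-G(z)\|^2=2+\|z\|^2,\qquad \mathbb E\|\widetilde G(z,W)-\widetilde G(z',W)\|^2\le(4\ell^2+1)\|z-z'\|^2.$$

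So the instance with $z_0=0$ belongs to $\mathcal P(2,2,1)$.

We first remove the dependence between calls that share a seed. A *probe* is a vector $h\in\mathbb R^{n+1}$ with $\|h\|\le1$, together with a choice of side. A right probe returns $Mh+g$ and a left probe returns $M^\top h+g$, where $g\sim\mathcal N(0,I/n)$ is fresh. The *energy* of the probe is $\|Mh\|^2$ or $\|M^\top h\|^2$, respectively.

**Lemma 2.4.** *Every algorithm can be simulated, without knowledge of $M$, using one right probe and then one left probe per call. The two probes of any call have total energy at most $10\ell^2$. For the regular call at $z_t=(x,y)$, the right probe is $\hat x/\|\hat x\|$, and the total energy is also at most $2\|G(z_t)\|^2$.*

### 2.3 Propagation of Information along the Chain

Under Gaussian noise, each answer carries some information about every $u_j$, so the links are not revealed one at a time. We instead bound the overlap of each probe with each tail of the chain.

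Let $h_i$ be the $i$-th probe, and let $q_i\in\mathbb R^n$ consist of its last $n$ coordinates. Put

$$X_k(i)=\sum_{j>k}\langle u_j,q_i\rangle^2,\qquad X_\perp(i)=\|q_i\|^2-X_0(i).$$

For $1\le k<N$, obtain $M_k$ from $M$ by replacing its lower right block with $\ell(I-\sum_{j<k}u_{j+1}u_j^\top)$. This matrix depends only on $u_1,\dots,u_k$. Let $\Delta_{k,i}$ be $(M-M_k)h_i$ for a right probe and $(M-M_k)^\top h_i$ for a left probe. Define

$$p_k(i)=\min\Big\{\frac12,\ 2^{-N-1}+8\sum_{s<i}\|\Delta_{k,s}\|^2\Big\},\qquad p_0(i)=\frac12 .$$

The next lemma controls overlaps through a likelihood ratio. This idea was used for exact matrix-vector products in [SER18].

**Lemma 2.5.** *Let $J\ge1$ and $n\ge2^{N+5}(N+\log(4J))$. With probability at least $3/4$,*

$$X_k(i)\le p_k(i)\big(X_k(i)+X_\perp(i)\big)\quad\text{whenever } i\le J\text{ and }p_k(i)<\tfrac12.\tag{2.1}$$

We then show that the overlap moves at a speed proportional to the energy. The exponential weights in the proof are in the spirit of the Lieb–Robinson bound [LR72].

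**Lemma 2.6.** *Suppose that (2.1) holds, $i\le J$, and the probes before $i$ have total energy at most $N/512$. Then $\langle u_N,q_i\rangle^2\le X_\perp(i)$.*

These lemmas give the following estimate. All parts of Theorem 2.1 follow from it by choosing $N$ and $\ell$.

**Lemma 2.7.** *Let $N\ge4$ and $T\ge1$ be integers, and let $\ell\in(0,1/2]$. If*

$$\sum_{t<T}\min\{8\varepsilon_t^2,10\ell^2\}+10\ell^2m(T)\le\frac N{2048},\tag{2.2}$$

*then $\varepsilon_T\ge\ell/(4N)$.*

## 3 A Halpern Method with a Moving Anchor

To match the lower bound, we hold each iterate $x_k$ for a block of rounds and make at most one extra call per block. Every repetition counts as a round, and the guarantee covers every round.

Fewer updates call for longer steps, and longer forward steps need a stronger Halpern anchor [Hal67]. A strong anchor at $z_0$ would cause too much bias. We therefore anchor $x_k$ strongly at a slowly moving point $w_k$, which is itself anchored weakly at $z_0$.

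Fix $\theta\in(0,1/12]$, and let $H=\Lambda/\theta$ and $\beta_k=1/(1+\theta(k-1))$. Call $(\alpha_k)_{k\ge1}$ *admissible* if $\alpha_1=1$, $\alpha_k$ is nonincreasing, and $\varphi_k=\alpha_k/\beta_k$ is nondecreasing. Set

$$\eta_k=\frac{\sqrt{\alpha_k}}H,\qquad b_k=\lceil\varphi_k^2\rceil,\qquad S_k=\sum_{j\le k}b_j,\qquad K(t)=\min\{k:S_k\ge t\}.$$

---

**Algorithm 1.** A Halpern method with a moving anchor

Draw $\omega$ uniformly from $[1/2,1]$. Block $k$ consists of the rounds $t\ge1$ with $S_{k-1}<\omega t\le S_k$. It has at least $b_k$ rounds.

In round $0$, play $z_0$ and receive $g_0$. Set $w_0=z_0$, $x_1=\operatorname{prox}_{r/H}(z_0-g_0/H)$ and $s_1=H(z_0-x_1)-g_0$.

For $k=1,2,\dots$:

1. Play $x_k$ throughout block $k$. Let $g_k$ be the mean of the first $b_k$ answers, and let $\xi$ be the seed of the last of these.
2. If $\alpha_k=1$, set $v_k=g_k$. Otherwise make one extra call, in the round of $\xi$, and set
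$$v_k=\alpha_kg_k+(1-\alpha_k)\big(v_{k-1}+\widetilde G(x_k,\xi)-\widetilde G(x_{k-1},\xi)\big).$$
3. Set $w_k=(1-\beta_k)w_{k-1}+\beta_kz_0-\theta\eta_k(g_k+s_k)$.
4. Set $y_k=(1-\alpha_k)x_k+\alpha_kw_k-\eta_kv_k$, $\ x_{k+1}=\operatorname{prox}_{\eta_kr}(y_k)$ and $s_{k+1}=(y_k-x_{k+1})/\eta_k$.

---

For $\alpha_k=\beta_k$ and a frozen anchor, steps 2 and 4 have the form of the method in [KA26], which uses the STORM estimator [CO19]. Step 3 moves the anchor along the operator value at an approximate resolvent point, as in the hybrid proximal extragradient method [SS99]. That principle was combined with variance reduction for matrix games in [CJST19]. Other moving anchors appear in [CL24, LK26].

**Theorem 3.1.** *There are absolute constants $\theta$ and $C$ such that the following holds. Under Assumptions 1.1 and 1.2, for every admissible sequence and every $t\ge1$, Algorithm 1 makes at most $K(t)$ extra calls up to round $t$, and*

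$$\sqrt{\mathbb E\,\mathsf{Res}(z_t)^2}\le\frac{C(\sigma+\Lambda D)}{(t\,K(t))^{1/4}}.$$

The algorithm needs $\Lambda$, but not $\sigma$, $D$ or a horizon. The expectation includes $\omega$. For a fixed $\omega$, our analysis gives this rate only for an average over rounds.

**Corollary 3.2.** *Let Assumptions 1.1 and 1.2 hold.*

*(i) For $\gamma\in[1/3,1]$, the choice $\alpha_k=\beta_k^{(3\gamma-1)/(2\gamma)}$ uses $O(t^\gamma)$ extra calls, and none if $\gamma=1/3$. It gives $\sqrt{\mathbb E\,\mathsf{Res}(z_t)^2}\le C(\sigma+\Lambda D)t^{-(1+\gamma)/4}$.*

*(ii) For an integer $b\ge1$, the choice $\alpha_k=\min\{1,\sqrt b\,\beta_k\}$ uses at most $t/b$ extra calls. It gives $\sqrt{\mathbb E\,\mathsf{Res}(z_t)^2}\le C(\sigma+\Lambda D)b^{1/4}t^{-1/2}$.*

Part (i) matches Corollary 2.2 for all $\gamma\in[0,1]$. For the budget $t/b$ of part (ii), Theorem 2.1(ii) forces $\kappa^4\log(2\kappa)\ge cb$. This proves the third claim in the introduction.

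### 3.1 Four Lemmas

Like [SYL+26, KA26], we compare the method with a deterministic shadow sequence. Ours uses implicit steps: $\bar w_0=z_0$ and

$$\bar w_k=(1-\beta_k)\bar w_{k-1}+\beta_kz_0-\theta\eta_k\bar a_k,\qquad \bar a_k\in(G+\partial r)(\bar w_k).$$

It is well defined because $G+\partial r$ is maximally monotone. We obtain the residual from the dissipation term in this comparison, which avoids converting a distance into a residual by Lipschitz continuity. Dissipation between noisy and noiseless trajectories is also used in [TCS26].

By construction $s_k\in\partial r(x_k)$. Define

$$a_k=G(x_k)+s_k,\qquad e_k=v_k-G(x_k),\qquad f_k=\frac{\alpha_k}{\eta_k}(x_k-w_k),\qquad \rho_k=a_k+e_k+f_k .$$

Then $\mathsf{Res}(x_k)\le\|a_k\|$, and $\rho_k$ is the estimated residual of the problem regularized at $w_k$. We track

$$\mathsf A_k=\mathbb E\|a_k\|^2,\qquad \mathsf E_k=\mathbb E\|e_k\|^2,\qquad \mathsf R_k=\mathbb E\|\rho_k\|^2,\qquad \mathsf W_k=\frac{H^2}\theta\mathbb E\|w_k-\bar w_k\|^2 .$$

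We set all four to zero at $k=0$. They are finite by induction, using (1.2) and nonexpansiveness of the proximal map. With $\bar\nu=\sigma+\Lambda D/\theta^2$ and $\Sigma_0=0$, let

$$\Sigma_k=\mathsf A_k+\mathsf E_k+\mathsf R_k+\beta_k\mathsf W_k,\qquad \mathsf U_k=\frac{\bar\nu^2\beta_k^2}{\alpha_k}+\theta(\Sigma_k+\Sigma_{k-1}).$$

The following lemmas hold for all $k\ge1$ under Assumptions 1.1 and 1.2, **with $C$ independent of $\theta$**. They are proved in Appendix B.

**Lemma 3.3.** $\|\bar w_k-z_0\|\le2D$ *and* $\|\bar a_k\|^2\le16\bar\nu^2\beta_k^2/\alpha_k$.

**Lemma 3.4.** $\mathsf E_k\le(1-\alpha_k/2)\mathsf E_{k-1}+C\alpha_k\mathsf U_k$.

**Lemma 3.5.** $\mathsf R_k\le(1-\alpha_k/2)\mathsf R_{k-1}+8\alpha_k\mathsf E_{k-1}+C\alpha_k\mathsf U_k$.

**Lemma 3.6.** $\mathsf W_k+\mathsf A_k\le(1-\beta_k)\mathsf W_{k-1}+2\mathsf R_k+2\mathsf E_k+C\mathsf U_k$.

### 3.2 Convergence Analysis

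*Proof sketch of Theorem 3.1.* We sum the last three lemmas with weights, in the order stated. This bounds a weighted sum of $\Sigma_k$ by $C$ times the same sum of $\mathsf U_k$. The feedback terms in $\mathsf U_k$ carry a factor $\theta$, so they can be absorbed. The result is that $\mathsf A_k$ is $O(\bar\nu^2\beta_k^2/\alpha_k)$ on average over $k$. The variable $\omega$ spreads round $t$ over a constant fraction of the first $K(t)$ blocks, which turns this average into a bound for round $t$. The full proof is in Appendix B.

## 4 Conclusions

For mean-square Lipschitz oracles, we found the optimal dimension-free root-mean-square rate for every budget $t^\gamma$, $\gamma\in[0,1]$. We also showed that the rate $O(t^{-1/2})$ needs a linear budget.

Three questions are left open. Our lower bound does not cover guarantees on the first moment of the residual alone, since these permit rare large excursions. The dimension in Theorem 2.1(i) is exponential in $V_T$, and we do not know whether a polynomial dimension suffices. Finally, we do not know whether a deterministic schedule attains the whole trade-off in every round.

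## A Analysis of the Lower Bound

*Proof of Theorem 2.1.* Write $m=m(T)$ and $V=V_T$.

(i) Take $\ell=\frac12\min\{1,\sqrt{V/m}\}$ and $N=\lceil2048\cdot11V\rceil\le2^{15}V$. The left side of (2.2) is at most $8V+\frac52V\le N/2048$. Lemma 2.7 gives the first bound. For the second, take $N=4$ and $\ell^2=1/(5120(T+m))$. The left side of (2.2) is then at most $10\ell^2(T+m)=N/2048$, and $\ell/16\ge2^{-11}/\sqrt{T+m}$.

(ii) Choose an integer $N$ with $4\le N\le C\kappa^2\log(2\kappa)$ and

$$8\kappa^2\big(1+\log(20N^2)\big)\le N/4096.$$

For $T\ge64N^2\kappa^2$, let $\ell=4N\kappa/\sqrt T\le1/2$. Then $\varepsilon_T<\ell/(4N)$, so (2.2) fails. Its first sum is at most

$$\int_0^T\min\Big\{\frac{8\kappa^2}s,\ \frac{160N^2\kappa^2}T\Big\}\,ds=8\kappa^2\big(1+\log(20N^2)\big)\le\frac N{4096}.$$

Hence $10\ell^2m>N/4096$, which gives $m\ge cT/(N\kappa^2)$. ∎

### A.1 Proof of Lemma 2.4

Condition on $M$ and on the internal randomness of the algorithm. The answer to a call is determined by the products $(M+W)\hat x$ and $(M+W)^\top\hat y$. We generate them in this order.

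For each seed $W$, let $\mathcal X$ and $\mathcal Y$ be the spans of the vectors used so far in right and left products. Knowing these products is equivalent to knowing $(M+W)\Pi_{\mathcal X}$ and $\Pi_{\mathcal Y}(M+W)$. We maintain the following invariant. Given all products so far, the blocks $\Pi_{\mathcal Y^\perp}W\Pi_{\mathcal X^\perp}$ are independent across seeds, and each has i.i.d. $\mathcal N(0,1/n)$ entries in orthonormal bases of $\mathcal Y^\perp$ and $\mathcal X^\perp$. This holds initially.

Consider a new right product. If $\hat x\in\mathcal X$, it is already known and we probe with $h=0$. Otherwise let $h$ be the normalized projection of $\hat x$ onto $\mathcal X^\perp$. The only unknown part of the product is $\Pi_{\mathcal Y^\perp}(M+W)h$. By rotation invariance, we may take $h$ as a basis vector of $\mathcal X^\perp$. The unknown part then has the law of $\Pi_{\mathcal Y^\perp}(Mh+g)$, and it is independent of the other columns of the block. So the projected answer of a probe can replace it, and the invariant persists. Left products are symmetric.

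Each probe has energy at most $\|M\|^2\le5\ell^2$. A regular call has a fresh seed, so its probes are $\hat x/\|\hat x\|$ and $\hat y/\|\hat y\|$, where $\|\hat x\|,\|\hat y\|\ge1$. Finally,

$$\|M\hat x\|^2=\|A(x-x^\star)\|^2,\qquad \|M^\top\hat y\|^2=\langle x^\star,A^\top y\rangle^2+\|A^\top y\|^2\le2\|A^\top y\|^2 .$$

The sum is at most $2\|G(z_t)\|^2$. ∎

### A.2 Proof of Lemma 2.5

Fix $1\le k<N$ and $i\le J$. Let

$$R=\frac{X_k(i)}{X_k(i)+X_\perp(i)},\qquad \Gamma=\sum_{s<i}\|\Delta_{k,s}\|^2,$$

with $R=0$ if the denominator vanishes. Consider the joint law of $u_1,\dots,u_N$, the internal randomness, and the first $i-1$ answers. Denote it by $\mathbb P$, and by $\mathbb P_k$ when the probes are answered with $M_k$ in place of $M$.

Under $\mathbb P_k$, condition on $u_1,\dots,u_k$, the internal randomness and the answers. This fixes $q_i$, while $u_{k+1},\dots,u_N$ remain a uniform orthonormal family in a space of dimension $n-k$. So either $R=0$, or $R$ has the Beta law with parameters $a=(N-k)/2$ and $(n-N)/2$. These parameters sum to at least $n/4$, so

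$$\mathbb E_kR^j\le a(a+1)\cdots(a+j-1)\,(4/n)^j.$$

Summing the exponential series gives $\mathbb E_ke^{nR/8}\le2^a\le2^{N/2}$.

Let $g_s$ be the noise of probe $s$ under $\mathbb P$. The likelihood ratio is

$$\mathcal L=\frac{d\mathbb P}{d\mathbb P_k}=\exp\Big(n\sum_{s<i}\langle\Delta_{k,s},g_s\rangle+\frac n2\Gamma\Big).$$

The vector $\Delta_{k,s}$ is determined before $g_s$ is drawn. Successive conditioning therefore gives $\mathbb E[\mathcal Le^{-n\Gamma}]=1$. Also $\mathbb E[e^{nR/8}/\mathcal L]=\mathbb E_ke^{nR/8}$. By the Cauchy–Schwarz inequality,

$$\mathbb E\exp\Big(\frac n{16}(R-8\Gamma)\Big)\le2^{N/4}.$$

Markov's inequality gives $\mathbb P(R>8\Gamma+2^{-N-1})\le2^{N/4}\exp(-n2^{-N-5})$. A union bound over $k$ and $i$ completes the proof, since $N2^{N/4}\le e^N$. ∎

### A.3 Proof of Lemma 2.6

Let $E_s$ be the energy of probe $s$. We claim that for $1\le k<N$ and $s\le J$,

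$$p_k(s+1)\le p_k(s)+64E_s\,p_{k-1}(s).\tag{A.1}$$

Drop the index $s$ and write $q^j=\langle u_j,q\rangle$. We have

$$\|\Delta_k\|^2=\ell^2\sum_{j=k}^{N-1}(q^j)^2\ \text{ for a right probe},\qquad \|\Delta_k\|^2=\ell^2X_k\ \text{ for a left probe}.$$

Both expressions are nonincreasing in $k$, so $p_k\le p_{k-1}$ at all times.

If $p_k=1/2$, then (A.1) is trivial. Otherwise (2.1) gives

$$X_k\le2p_kX_\perp\le X_\perp.\tag{A.2}$$

For a left probe, $E\ge\|A^\top q\|^2\ge\ell^2X_\perp$. Hence $\|\Delta_k\|^2\le2p_kE\le2p_{k-1}E$.

For a right probe, $E\ge\ell^2\big(X_\perp+(q^{k+1}-q^k)^2\big)$. Using $(q^k)^2\le2(q^{k+1})^2+2(q^{k+1}-q^k)^2$ and (A.2), we obtain

$$X_{k-1}+X_\perp\le3X_k+2(q^{k+1}-q^k)^2+X_\perp\le4E/\ell^2 .$$

Moreover, $X_{k-1}\le2p_{k-1}(X_{k-1}+X_\perp)$. This is trivial if $p_{k-1}=1/2$, and follows from (2.1) otherwise. Hence $\|\Delta_k\|^2\le\ell^2X_{k-1}\le8p_{k-1}E$.

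Since $p_k$ increases by at most $8\|\Delta_k\|^2$, this proves (A.1).

Now let $\Psi(s)=\sum_{k=0}^{N-1}2^kp_k(s)$. Then $\Psi(1)\le1$, and (A.1) gives $\Psi(s+1)\le(1+128E_s)\Psi(s)$. Therefore $\Psi(i)\le e^{N/4}$. As $N\ge4$,

$$p_{N-1}(i)\le2^{1-N}e^{N/4}<1/2.$$

The assertion is (A.2) for $k=N-1$ at probe $i$. ∎

### A.4 Proof of Lemma 2.7

Let $J=\lceil2T+1+N/\ell^2\rceil$ and choose $n$ as in Lemma 2.5. Run the simulated algorithm on the random instance. Let $\mathsf m$ be the number of extra calls before round $T$, and put

$$\mathcal E=\sum_{t<T}\min\{2\|G(z_t)\|^2,10\ell^2\}+10\ell^2\mathsf m .$$

If $\varepsilon_t<1$, then $\mathbb E\|G(z_t)\|^2\le4\varepsilon_t^2$. If $\varepsilon_t=1$, then $10\ell^2\le8\varepsilon_t^2$. So (2.2) gives $\mathbb E\,\mathcal E\le N/2048$. By Markov's inequality and Lemma 2.5, with probability at least $1/2$ we have both $\mathcal E\le N/512$ and (2.1).

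On this event $\mathsf m\le N/(5120\ell^2)$. Hence the right probe of the regular call at $z_T=(x,y)$ has index $2(T+\mathsf m)+1\le J$. By Lemma 2.4, the earlier probes have total energy at most $\mathcal E$.

Write $x^j=\langle u_j,x\rangle$, and let $x_\perp$ be the component of $x$ orthogonal to all $u_j$. Lemma 2.6 gives $|x^N|\le\|x_\perp\|$. Consequently,

$$\frac{\|G(z_T)\|^2}{\ell^2}\ge\Big(\frac1{\sqrt N}-x^1\Big)^2+\sum_{j=1}^{N-1}(x^j-x^{j+1})^2+(x^N)^2\ge\frac1{N(N+1)}.$$

The last step is the Cauchy–Schwarz inequality, because the $N+1$ numbers being squared sum to $1/\sqrt N$.

Thus $\mathbb E\|G(z_T)\|^2\ge\ell^2/(4N^2)$. The same bound holds for some fixed $u_1,\dots,u_N$. Since $\nu=2$, we get $\varepsilon_T\ge\ell/(4N)$. ∎

## B Analysis of Algorithm 1

Admissibility gives $\beta_k\le\alpha_k\le1$ and, for $k\ge2$,

$$1\ge\frac{\alpha_k}{\alpha_{k-1}}\ge\frac{\beta_k}{\beta_{k-1}}=1-\theta\beta_k\ge\frac12.\tag{B.1}$$

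Block $k$ uses exactly $b_k$ fresh seeds, whatever the value of $\omega$. So the sequences indexed by $k$ are independent of $\omega$. Let $\mathcal F_k$ be generated by the seeds used up to and including block $k$. Then $x_k$, $s_k$ and $a_k$ are $\mathcal F_{k-1}$-measurable.

*Proof of Theorem 3.1.* Let $K=K(t)$, and write $[X]=\sum_{k=1}^KX_k/\beta_k^2$ for a sequence $X$.

*Step 1: weighted sums.* Suppose that $X_0=0$, $X_k\ge0$ and $X_k\le(1-\psi_k)X_{k-1}+Y_k$, where $(\psi_k,c_k)$ is either $(\alpha_k/2,\ \alpha_k^{-1}\beta_k^{-2})$ or $(\beta_k,\ \beta_k^{-2})$. In both cases $c_k\psi_k$ is nondecreasing. By (B.1) and $\theta\le1/12$,

$$c_{k-1}/c_k\ge(1-\theta\beta_k)^3\ge1-\psi_k/2.$$

Hence $c_k(1-\psi_k)\le c_{k-1}(1-\psi_{k-1}/2)$ for $k\ge2$. Multiplying the recursion by $c_k$ and summing gives

$$\frac12\sum_{k\le K}c_k\psi_kX_k\le\sum_{k\le K}c_kY_k .$$

Also, (B.1) gives $\sum_{k\le K}X_{k-1}/\beta_k^2\le4[X]$ for any nonnegative sequence with $X_0=0$. Applying these facts to Lemmas 3.4, 3.5 and 3.6, we find

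$$[\mathsf E]\le C[\mathsf U],\qquad[\mathsf R]\le C[\mathsf E]+C[\mathsf U],\qquad\tfrac12[\beta\mathsf W]+[\mathsf A]\le2[\mathsf R]+2[\mathsf E]+C[\mathsf U].$$

Thus, for an absolute constant $C_0$ independent of $\theta$,

$$[\Sigma]\le C_0[\mathsf U]\le C_0\bar\nu^2K/\alpha_K+5C_0\theta[\Sigma].$$

Fix $\theta=\min\{1/12,\,1/(10C_0)\}$. Since $[\Sigma]$ is finite,

$$[\mathsf A]\le2C_0\bar\nu^2K/\alpha_K.\tag{B.2}$$

*Step 2: block lengths.* For $j\le k$, we have $\varphi_j/\varphi_k\ge\beta_k/\beta_j\ge j/k$ and $\varphi_j^2\le b_j\le2\varphi_k^2$. Hence

$$k\varphi_k^2/3\le S_k\le2k\varphi_k^2 .$$

If $K\ge2$, then $b_K\le2\varphi_K^2\le8\varphi_{K-1}^2\le8S_{K-1}$ and $S_{K-1}<t$. So $t\le S_K\le9t$, which also holds if $K=1$. Therefore

$$t/2\le K\varphi_K^2\le27t.\tag{B.3}$$

*Step 3: a fixed round.* Round $t$ can lie in block $k$ only if $k\le K$ and $S_k\ge t/2$. In particular, at most $K$ extra calls are made up to round $t$. For such $k$,

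$$2k\varphi_K^2\ge S_k\ge t/2\ge K\varphi_K^2/54.$$

So $k\ge K/108$ and $\beta_k\le108\beta_K$. The probability that round $t$ lies in block $k$ is at most $2b_k/t\le4\varphi_K^2/t$. By independence from $\omega$ and (B.2),

$$\mathbb E\,\mathsf{Res}(z_t)^2\le\frac{C\varphi_K^2\beta_K^2}t[\mathsf A]\le\frac{C\bar\nu^2K\alpha_K}t\le\frac{C\bar\nu^2\varphi_K}{\theta t}\le\frac{C\bar\nu^2}{\theta\sqrt{tK}} .$$

The last two steps use $K\beta_K\le1/\theta$ and (B.3). Since $\theta$ is now an absolute constant, the theorem follows. ∎

### B.1 Proof of Lemma 3.3

The resolvent of $G+\partial r$ is nonexpansive and fixes $z^\star$. By induction $\|\bar w_k-z^\star\|\le D$, which gives the first bound.

Let $\mu_k=\beta_k/(\theta\eta_k)=(H/\theta)\sqrt{\beta_k/\varphi_k}$. This sequence is nonincreasing, and

$$\mu_k/\mu_{k-1}\ge\beta_k/\beta_{k-1}\ge1-\beta_{k-1}/2.$$

The vector $\bar h_k=(\bar w_{k-1}-\bar w_k)/(\theta\eta_k)$ satisfies

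$$\bar h_k=\bar a_k+\mu_k(\bar w_{k-1}-z_0),\qquad(1-\beta_k)\bar h_k=\bar a_k+\mu_k(\bar w_k-z_0).$$

We show by induction that $\|\bar h_k\|\le2D\mu_k$. For $k=1$, this is the first bound of the lemma. For $k\ge2$, monotonicity gives $\langle\bar a_k-\bar a_{k-1},\bar h_k\rangle\le0$. Hence

$$\begin{aligned}\|\bar h_k\|&\le\|\bar a_{k-1}+\mu_k(\bar w_{k-1}-z_0)\|\\&\le(1-\beta_{k-1})\|\bar h_{k-1}\|+2D(\mu_{k-1}-\mu_k)\\&\le2D\big((2-\beta_{k-1})\mu_{k-1}-\mu_k\big)\le2D\mu_k .\end{aligned}$$

Therefore $\|\bar a_k\|\le4D\mu_k\le4\bar\nu\beta_k/\sqrt{\alpha_k}$. ∎

### B.2 Proof of Lemma 3.4

*The batch noise.* Let $\zeta_k=g_k-G(x_k)$. We have

$$x_k-z_0=\frac{f_k}{H\sqrt{\alpha_k}}+(w_k-\bar w_k)+(\bar w_k-z_0),\qquad\mathbb E\|f_k\|^2\le3\Sigma_k.$$

Since $\Lambda=\theta H$ and $\beta_k\le\alpha_k$, Lemma 3.3 gives

$$\frac{\beta_k^2}{\alpha_k}\Lambda^2\,\mathbb E\|x_k-z_0\|^2\le\frac{3\beta_k^2}{\alpha_k}\Big(\frac{3\theta^2\Sigma_k}{\alpha_k}+\theta^3\mathsf W_k+4\Lambda^2D^2\Big)\le C\mathsf U_k.\tag{B.4}$$

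Combining this with (1.2) and $b_k\ge\alpha_k^2/\beta_k^2$, we obtain

$$\alpha_k\mathbb E\|\zeta_k\|^2\le C\mathsf U_k.\tag{B.5}$$

As $e_1=\zeta_1$, this proves the lemma for $k=1$.

*The step.* For $k\ge2$, let $h_k=(x_{k-1}-x_k)/\eta_{k-1}$. By step 4 of the algorithm,

$$h_k=v_{k-1}+s_k+f_{k-1}=\rho_{k-1}+s_k-s_{k-1}.\tag{B.6}$$

Monotonicity of $\partial r$ gives $\langle s_k-s_{k-1},h_k\rangle\le0$. Hence, using (B.1),

$$\|h_k\|\le\|\rho_{k-1}\|,\qquad\Lambda^2\|x_k-x_{k-1}\|^2\le2\theta^2\alpha_k\|\rho_{k-1}\|^2.\tag{B.7}$$

*The estimator.* We have $e_k=(1-\alpha_k)e_{k-1}+n_k$, where

$$n_k=\alpha_k\zeta_k+(1-\alpha_k)\big(\widetilde G(x_k,\xi)-\widetilde G(x_{k-1},\xi)-G(x_k)+G(x_{k-1})\big).$$

This vector has mean zero given $\mathcal F_{k-1}$. By Assumption 1.2, (B.5) and (B.7),

$$\mathbb E\|n_k\|^2\le2\alpha_k^2\mathbb E\|\zeta_k\|^2+4\theta^2\alpha_k\mathsf R_{k-1}\le C\alpha_k\mathsf U_k.\tag{B.8}$$

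The lemma follows from $\mathsf E_k=(1-\alpha_k)^2\mathsf E_{k-1}+\mathbb E\|n_k\|^2$. ∎

### B.3 Proof of Lemma 3.5

For $k=1$, let $\zeta_0=g_0-G(z_0)$. The definitions give

$$\rho_1=G(x_1)-G(z_0)+\zeta_1-\zeta_0+\theta(a_1+\zeta_1).$$

So $\mathsf R_1\le C\mathsf U_1$ by (B.4), (B.5) and $\mathbb E\|\zeta_0\|^2\le\sigma^2$.

Let $k\ge2$. From $f_k=H\sqrt{\alpha_k}(x_k-w_k)$ and step 3,

$$f_k=\sqrt{\frac{\alpha_k}{\alpha_{k-1}}}\,f_{k-1}-\sqrt{\alpha_k\alpha_{k-1}}\,h_k+\frac{\alpha_k\beta_k}{\eta_k}(w_{k-1}-z_0)+\theta\alpha_k(a_k+\zeta_k).$$

We also have

$$v_k-v_{k-1}=G(x_k)-G(x_{k-1})-\alpha_ke_{k-1}+n_k.$$

By (B.6), $\rho_k=h_k+(v_k-v_{k-1})+(f_k-f_{k-1})$. Therefore

$$\rho_k=P+\alpha_kB+(n_k+\theta\alpha_k\zeta_k),\tag{B.9}$$

where $P$ and $B$ are the $\mathcal F_{k-1}$-measurable vectors

$$\begin{aligned}P&=(1-\sqrt{\alpha_k\alpha_{k-1}})\,h_k+G(x_k)-G(x_{k-1}),\\ B&=-e_{k-1}+\theta a_k+\frac{\beta_k}{\eta_k}(w_{k-1}-z_0)-\frac{1-\sqrt{\alpha_k/\alpha_{k-1}}}{\alpha_k}f_{k-1}.\end{aligned}$$

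Monotonicity of $G$ gives $\langle h_k,G(x_k)-G(x_{k-1})\rangle\le0$. With (B.7) and $\alpha_k\le\sqrt{\alpha_k\alpha_{k-1}}\le1$,

$$\|P\|^2\le\big((1-\alpha_k)^2+2\theta^2\alpha_k\big)\|\rho_{k-1}\|^2\le(1-\alpha_k/2)^2\|\rho_{k-1}\|^2 .$$

The last step uses $2\theta^2\le1/4$. Convexity of the square then yields

$$\|P+\alpha_kB\|^2\le(1-\alpha_k/2)\|\rho_{k-1}\|^2+2\alpha_k\|B\|^2 .$$

By (B.1), the coefficient of $f_{k-1}$ in $B$ has absolute value at most $\theta$. Using Lemma 3.3 and $\beta_k^2/\alpha_k\le\beta_{k-1}$,

$$\mathbb E\|B\|^2\le4\mathsf E_{k-1}+4\theta^2\mathsf A_k+\frac{4\beta_k^2}{\alpha_k}\big(2\theta\mathsf W_{k-1}+8H^2D^2\big)+12\theta^2\Sigma_{k-1}\le4\mathsf E_{k-1}+C\mathsf U_k .$$

The last term of (B.9) has mean zero given $\mathcal F_{k-1}$. Its second moment is at most $C\alpha_k\mathsf U_k$, by (B.5) and (B.8). Taking second moments in (B.9) proves the lemma. ∎

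### B.4 Proof of Lemma 3.6

Let $\delta_k=w_k-\bar w_k$. Subtracting the two anchor updates gives

$$\delta_k+\theta\eta_k(a_k-\bar a_k)=(1-\beta_k)\delta_{k-1}-\theta\eta_k\zeta_k .$$

We take second moments, drop the square of the second term on the left, and multiply by $H^2/\theta$. Since $\mathbb E[\zeta_k\mid\mathcal F_{k-1}]=0$ and $H^2\eta_k=\alpha_k/\eta_k$,

$$\mathsf W_k+\frac{2\alpha_k}{\eta_k}\mathbb E\langle a_k-\bar a_k,\delta_k\rangle\le(1-\beta_k)\mathsf W_{k-1}+\theta\alpha_k\mathbb E\|\zeta_k\|^2 .$$

Monotonicity of $G+\partial r$ gives $\langle a_k-\bar a_k,x_k-\bar w_k\rangle\ge0$. Put $d_k=\rho_k-e_k$, so that $\frac{\alpha_k}{\eta_k}(w_k-x_k)=a_k-d_k$. Then

$$\begin{aligned}\frac{2\alpha_k}{\eta_k}\langle a_k-\bar a_k,\delta_k\rangle&\ge2\langle a_k-\bar a_k,a_k-d_k\rangle\\&=\|a_k-\bar a_k-d_k\|^2+\|a_k\|^2-\|\bar a_k\|^2-\|d_k\|^2 .\end{aligned}$$

Finally, $\mathbb E\|d_k\|^2\le2\mathsf R_k+2\mathsf E_k$. Lemma 3.3 and (B.5) bound $\|\bar a_k\|^2+\theta\alpha_k\mathbb E\|\zeta_k\|^2$ by $C\mathsf U_k$. ∎

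## C Deferred Proofs for Corollaries

*Proof of Corollary 2.2.* Let $\gamma<1$ and $\chi=\chi(\gamma)<1/2$. Suppose that $\varepsilon_t=o(t^{-\chi})$. Then $V_T=o(T^{1-2\chi})$. Since $3\chi\ge1$ and $4\chi\ge1+\gamma$, both $V_T$ and $\sqrt{m(T)V_T}$ are $o(T^\chi)$. Theorem 2.1(i) gives $T^\chi\varepsilon_T\to\infty$, a contradiction. For $\gamma=1$, use the second bound in Theorem 2.1(i). The last assertion follows from Theorem 2.1(ii). ∎

*Proof of Corollary 2.3.* Restrict the instances of Section 2.2 to $Z$. Their variance there is $2+\|z\|^2\le10$. The set $Z$ contains the unit ball around $z^\star$, and $\langle G(z),z-z^\star\rangle=0$. Hence $\operatorname{gap}(z)\ge\|G(z)\|$. An algorithm for the restricted instances is also an algorithm for the unconstrained ones. So Lemma 2.7 and its consequences hold with the gap in the definition of $\varepsilon_t$. ∎

*Proof of Corollary 3.2.* Both sequences are admissible.

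In (i), $\varphi_k^2=\beta_k^{1-1/\gamma}$ and $\theta k\le1/\beta_k\le k$. By (B.3), $K(t)$ is within absolute constant factors of $t^\gamma$. For $\gamma=1/3$ we have $\alpha_k\equiv1$, so no extra call is made.

In (ii), $b_k\le b$, so $K(t)\ge t/b$. An extra call is made only when $\alpha_k<1$. In that case $b_k=b$, and the call follows $b$ regular calls of the same block. So at most $t/b$ extra calls are made up to round $t$.

Theorem 3.1 now gives both rates. ∎
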